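# Stochastic Dominance Constrained Programs with Log-Concave Outcomes: Approximation Far into the Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programs in which a random outcome with $m$ criteria must dominate a benchmark, in second order, for every weight vector in a convex set. We assume that outcomes and benchmark are log-concave and known through samples, and that the weight set is an ellipsoid, or more generally is given by a fixed number of convex quadratic inequalities. Our randomized algorithm enforces the dominance inequalities at all tail probabilities down to $\alpha$, within $\epsilon$ standard deviations. Its cost is $m^{\mathrm{poly}(\log(1/\alpha)/\epsilon)}$ times a polynomial in the remaining size, conditioning and accuracy parameters, with standard convex subproblems treated as exactly solvable. The dependence on $m$ is thus polynomial for fixed $\alpha$ and $\epsilon$, and quasi-polynomial when $\alpha$ is an inverse power of $m$. No Slater condition is needed. The main tool is a method for generating weights that reproduce the distribution of an unknown weighted outcome with small *relative* error on rare events. We also show that the problem is NP-hard, at a fixed accuracy, if the ellipsoid is replaced by a box or if log-concavity is dropped. For statistical query algorithms, the exponent must grow at least linearly in $\log(1/\alpha)$.

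**Key Words:** Stochastic Programming, Stochastic Dominance, Sample Average Approximation, Log-Concave Distributions, Rare Events, Approximation Algorithms

## 1 Introduction

Second order stochastic dominance compares random gains through their bad outcomes. For an integrable random variable $S$ with quantile function $F_S^{-1}$, let
$$L_a(S):=\frac1a\int_0^aF_S^{-1}(b)\,db,\qquad 0<a\le1,$$
be the mean of its worst fraction $a$ of outcomes. Then $S\succeq_{(2)}S'$ if and only if $L_a(S)\ge L_a(S')$ for all $a$. The link with expected shortfall is the identity
$$E[(\eta-S)_+]=\sup_{0<a\le1}a\,(\eta-L_a(S)) \tag{1.1}$$
(Ogryczak and Ruszczyński, 2002).

Dentcheva and Ruszczyński (2003, 2009) used dominance as a constraint, first for scalar outcomes and then for all nonnegative combinations of $m$ criteria. Homem-de-Mello and Mehrotra (2009) allowed polyhedral sets of weights. Hu, Homem-de-Mello and Mehrotra (2012) allowed any convex set $\mathcal C\subseteq\mathbb R^m_+$, with confidence ellipsoids built from surveys as their motivating example. Their model is
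$$\min\{f(z):\ z\in Z,\ \ v^TH(z,X)\succeq_{(2)}v^TY\ \text{ for all }v\in\mathcal C\}. \tag{SD}$$
They relax the shortfall inequalities by a constant $\iota$, sample, and generate cuts. Each cut requires a global nonconvex optimization, and their bound on the number of cuts is exponential in $m$.

Later work has developed integer programming formulations of the cut problem (Noyan and Rudolf, 2013; Küçükyavuz and Noyan, 2016) or changed the dominance relation (Armbruster and Luedtke, 2015; Light, 2026). The published methods for (SD) that we know have no running time guarantee better than exponential in $m$.

There is a second difficulty. By (1.1), a violation at tail level $a$ enters the shortfall multiplied by $a$. A method with an additive tolerance $\iota$ therefore needs $\iota$ of order $\alpha$ to see level $\alpha$. Even a running time of $m^{\mathrm{poly}(1/\iota)}$ would be exponential in $1/\alpha$, although rare bad outcomes are the reason for imposing dominance.

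We address both difficulties for log-concave data, a classical setting of stochastic programming (Prékopa, 1995). As in Dentcheva and Ruszczyński (2006), we impose the tail mean inequalities on an interval of levels:
$$\theta_\alpha:=\min\{f(z):\ z\in Z,\ \ L_a(v^TH(z,X))\ge L_a(v^TY)\ \text{ for all }a\in[\alpha,1],\ v\in\mathcal C\}. \tag{SD$_\alpha$}$$
The value $\theta_\alpha$ is at most the optimal value of (SD). Let
$$s(z,v)^2:=\mathrm{Var}(v^TH(z,X))+\mathrm{Var}(v^TY).$$

**Definition 1.1** *A point $z\in Z$ is $(\alpha,\epsilon)$-dominant if*
$$L_a(v^TH(z,X))\ \ge\ L_a(v^TY)-\epsilon\,s(z,v)\qquad\text{for all }a\in[\alpha,1],\ v\in\mathcal C .$$

The tolerance is measured separately for each weight. It does not depend on the units of the criteria, and it stays meaningful for diversified weights with small variance.

Our main result, Theorem 5.1, concerns log-concave data and a set $\mathcal C$ given by $\ell$ convex quadratic inequalities. Under the convexity and conditioning assumptions of Section 2, it finds an $(\alpha,\epsilon)$-dominant point whose objective value exceeds $\theta_\alpha$ by at most a prescribed amount. The cost depends on $m$ as $m^{\mathrm{poly}(\ell\log(1/\alpha)/\epsilon)}$. Section 6 shows that box weights are NP-hard already for normal data, and that ellipsoidal weights are NP-hard for general data. Thus, for log-concave data, the passage from polyhedra to ellipsoids lowers the complexity of the problem.

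The idea is to build a vector $u$ that captures the non-normal part of an unknown violating weight $v^*$. We condition on thin slabs orthogonal to $u$, including very unlikely ones. A slab of probability $\alpha$ carries a log-concave law whose Poincaré constant is only $O(\log^2(1/\alpha))$. If $v^*-u$ has a large cumulant on some slab, a random contraction of that cumulant tensor reveals a direction in which to improve $u$. Otherwise the remainder is conditionally normal, with small relative error far into its tails, and a semidefinite program finds a substitute for it.

Several ingredients come from earlier work.

- We use the Kannan–Lovász–Simonovits inequality, recently proved by Bizeul, Klartag and Lehec (2026); see also Balasubramanian and Kasiviswanathan (2026).
- The polynomials in Lemma 3.1 and their variance bound are those of Kothari and Steinhardt (2017), who build on Adamczak and Wolff (2015). They obtain dimension-free certificates for moments of linear forms.
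- Random contractions are used in tensor decomposition (Ma, Shi and Steurer, 2016), and our trace estimate follows Buchholz (2001).
- Lemma 3.2 is a version of a classical cumulant estimate (Saulis and Statulevičius, 1991).
- Splitting a weight into a structured and a nearly normal part is familiar for independent coordinates (Servedio, 2007). Near normality of typical projections of log-concave laws is due to Klartag (2007). The termination argument is of the type used by Frieze and Kannan (1999).

Section 2 lists the assumptions and Section 3 studies cumulants. Section 4 generates weights, and Section 5 uses them to generate cuts. Section 6 gives the lower bounds.

## 2 Assumptions and Basic Propositions

Throughout, $m\ge2$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c$ and those in $O(\cdot)$ are universal. Log-concave laws may be supported on affine subspaces. We assume the following.

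**(A1)** $Z\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ is convex and continuous. Each component of $H(\cdot,X)$ is concave, and $\|H(z,X)-H(z',X)\|\le\Pi(X)\|z-z'\|$.

**(A2)** $Y$ is log-concave, and so is $H(z,X)$ for each $z\in Z$.

**(A3)** The nonempty set $\mathcal C\subseteq\mathbb R^m_+$ is the solution set of $\ell$ given convex quadratic (possibly linear) inequalities.

**(A4)** A number $B\ge2$ is known that bounds the diameter of $Z$ and $|f|$ on $Z$. Moreover, $B^{-1}\le\|v\|\le B$ on $\mathcal C$, $\mathrm{Cov}(Y)\succeq B^{-2}I$, and $E\|Y\|^2$, $E\|H(z,X)\|^2$, $E\Pi(X)^2$ are at most $B^2$.

For example, $H(z,X)=A(z)X+b(z)$ is allowed when $X$ is log-concave, $A$ is affine, and $b$ is concave and Lipschitz. An ellipsoid contained in $\mathbb R^m_+$ has $\ell=1$. No densities need be known.

The *cost* of an algorithm counts real arithmetic operations, random draws and evaluations of $H$. Eigendecompositions, semidefinite programs and projections onto sample-defined convex subsets of $Z$ are treated as exact routines, with cost polynomial in the size of their input.

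We use three known facts. Put $\omega(a):=3+\log(1/a)$, and note that $a\,\omega(a)$ increases on $(0,1]$.

**(F1)** (Bizeul et al., 2026.) There is a universal $K\ge1$ such that
$$\mathrm{Var}\,\varphi(W)\le K\|\mathrm{Cov}(W)\|\,E\|\nabla\varphi(W)\|^2$$
for every log-concave $W$ and every polynomial $\varphi$.

**(F2)** (Lovász and Vempala, 2007.) Log-concavity is preserved by affine maps and by conditioning on convex sets. A real log-concave $S$ with $ES^2\le1$ satisfies $P(|S|>t)\le e^{1-t}$.

**(F3)** (Janson, 1997.) If $\varphi$ is a polynomial of degree at most $d$ in a normal vector with identity covariance, then $E\|\nabla\varphi\|^2\le d\,E\varphi^2$ and $E\varphi^4\le9^d(E\varphi^2)^2$.

Integrating the bound in (F2) beyond $t=1+\log(1/a)$ gives, for such $S$ and any event $A$,
$$E[S^2\mid A]\le t^2+2t+2\le\omega(a)^2\qquad\text{if }P(A)\ge a. \tag{2.1}$$

**Definition 2.1** *Real random variables $S,S'$ are $(\delta,\alpha)$-close if, for every interval $I$,*
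$$P(S\in I)\le e^{\delta}P\big(S'\in I+[-\delta,\delta]\big)+\alpha,$$
*and the same holds with $S$ and $S'$ exchanged.*

The following rules are immediate.

- A coupling with $P(|S-S'|>\delta)\le\alpha$ gives $(\delta,\alpha)$-closeness.
- For $\delta_1,\delta_2\le1$, closeness with parameters $(\delta_1,\alpha_1)$ and $(\delta_2,\alpha_2)$ composes to $(\delta_1+\delta_2,3\alpha_1+3\alpha_2)$.
- Multiplying both variables by $t\ge1$ changes $(\delta,\alpha)$ to $(t\delta,\alpha)$.
- Conditional $(\delta,\alpha)$-closeness on each of several disjoint events, of total probability $1-\alpha'$, gives $(\delta,\alpha+\alpha')$-closeness.

**Proposition 2.1** *Let $S,S'$ be log-concave with second moments at most one. If they are $(\delta,\delta\alpha)$-close and $\delta\le1/2$, then $|L_a(S)-L_a(S')|\le6\delta\,\omega(\delta\alpha)$ for all $a\in[\alpha,1]$.*

*Proof:* Closeness gives $F_S^{-1}(b)\ge F_{S'}^{-1}(e^{-\delta}(b-\delta\alpha))-\delta$ for $b>\delta\alpha$. With $a':=e^{-\delta}(a-\delta\alpha)\ge(1-2\delta)a$, integration yields
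$$aL_a(S)-aL_a(S')\ge\int_0^{\delta\alpha}F_S^{-1}+(e^\delta-1)\int_0^{a'}F_{S'}^{-1}-\int_{a'}^aF_{S'}^{-1}-\delta a .$$
By (2.1), the integral of either quantile function over an interval of length at most $b\le1$ has modulus at most $b\,\omega(b)$. Hence the right side is at least $-6\delta a\,\omega(\delta\alpha)$. Now exchange $S$ and $S'$. □

## 3 Cumulant Analysis of Weighted Outcomes

A symmetric tensor $T$ of order $j$ on $\mathbb R^m$ can be read as an $m^a\times m^{j-a}$ matrix. We call $T$ *flat* if this matrix has operator norm at most one for every $a=1,\dots,j-1$. We write $T[r]:=T(r,\dots,r)$. The scaled cumulant tensors $T_j$ of a log-concave $W$ are defined, for small $\theta$, by
$$\Lambda(\theta):=\log Ee^{\theta^TW}=\sum_{j\ge1}2^j\,T_j[\theta].$$
The $j$th cumulant of $r^TW$ is therefore $j!\,2^jT_j[r]$.

**Lemma 3.1** *If $W$ is log-concave and $K\|\mathrm{Cov}(W)\|\le1$, then $T_j$ is flat for every $j\ge2$.*

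*Proof:* Define symmetric tensor-valued polynomials $A_a$ by
$$e^{\theta^Tx-\Lambda(\theta)}=\sum_{a\ge0}\langle A_a(x),\theta^{\otimes a}\rangle .$$
Then $A_0=1$ and $EA_a(W)=0$ for $a\ge1$. For symmetric $U$ we have $\partial_i\langle A_a,U\rangle=\langle A_{a-1},U(e_i,\cdot)\rangle$. Indeed, this holds for the powers $\theta^{\otimes a}$, which span the symmetric tensors. By (F1) and induction, $E\langle A_a(W),U\rangle^2\le\|U\|_F^2$. Hence the matrices $M_{ab}:=E[A_a(W)\otimes A_b(W)]$ have norm at most one. Moreover,
$$e^{\Lambda(\theta+\phi)-\Lambda(\theta)-\Lambda(\phi)}=1+\sum_{a,b\ge1}\langle\theta^{\otimes a},M_{ab}\,\phi^{\otimes b}\rangle .$$

Take logarithms and compare the terms of degree $a\ge1$ in $\theta$ and $b\ge1$ in $\phi$. As bilinear forms on symmetric tensors,
$$\binom{a+b}{a}2^{a+b}\,T_{a+b}=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\sum M_{a_1b_1}\otimes\cdots\otimes M_{a_ib_i}.$$
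The inner sum runs over the compositions of $a$ and of $b$ into $i$ positive parts. There are at most $2^{a+b}$ terms in all, each of norm at most one. □

The next lemma turns polynomially small cumulant bounds into an exponentially small additive error. Its proof is in Appendix A.

**Lemma 3.2** *Let $0<\tau\le1/200$ and $\gamma:=\tau^6$, and let $k$ be the least even integer above $36e\,\tau^{-10}$. Let $S$ be log-concave with variance at most one and cumulants $|\kappa_j|\le j!\,(2\gamma)^j$ for $3\le j\le k$. Then $S$ is $(O(\tau),O(e^{-1/\tau}))$-close to the normal variable with the same mean and variance.*

When the hypothesis on cumulants fails in a direction $r$, we can find a vector correlated with $r$ without knowing $r$. Let $T$ be symmetric of order $j\ge3$. Put $q:=j-2$ and $d:=\lceil\log m\rceil$, and draw independent standard normal vectors $G_1,\dots,G_q$. Define
$$M:=T(G_1,\dots,G_q,\cdot,\cdot),\qquad\Phi:=\operatorname{tr}M^{2d},\qquad w:=\nabla_{G_1}\Phi. \tag{3.1}$$

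**Lemma 3.3** *Suppose $T$ is flat, $\|r\|\le1$, and $|T[r]|\ge\gamma^j$ for some $\gamma\in(0,1]$. Then*
$$P\big(|r^Tw|>\gamma^3\|w\|/16\big)\ \ge\ m^{-cj/\gamma^6}.$$

*Proof:* We first show that
$$E\operatorname{tr}M^{4d}\le m\,(4d)^{2dq}. \tag{3.2}$$
By Wick's formula, the expectation has one term for each choice of $q$ pairings of the $4d$ factors, one pairing for each $G_i$. There are at most $(4d)^{2dq}$ such choices.

In one term, fix the index $h$ that closes the trace, start from $e_h$, and contract the factors from left to right. Each factor takes as input its left matrix index and the indices paired with earlier factors. It returns its right matrix index and the indices paired with later factors, and leaves all other open indices unchanged. Both its input and output sets are nonempty, so by flatness it has norm at most one. Summing over $h$ bounds the term by $m$. This proves (3.2).

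Let $E_t$ and $P_t$ refer to the law in which every $G_i$ is shifted by $tr$, and set $\psi(t):=E_t\Phi^2$. This is positive, since $\Phi$ is a nonzero polynomial. By (3.2) and the Cauchy–Schwarz inequality, $\psi(0)\le m^2(4d)^{2dq}$. On the other hand, $\Phi\ge(r^TMr)^{2d}$ and $E_t[r^TMr]=t^qT[r]$. Since $j\le3q$, Jensen's inequality gives $\psi(t)\ge(t\gamma^3)^{4dq}$. For $t_0:=8\sqrt d/\gamma^3$ we obtain
$$\psi(t_0)/\psi(0)\ge16^{2dq}/m^2\ge e^{2dq}.$$
Hence $\psi'(t)\ge(2dq/t_0)\psi(t)$ for some $t\in(0,t_0)$.

By symmetry among the $G_i$, we have $\psi'(t)=2q\,E_t[\Phi\,r^Tw]$. Therefore $E_t(r^Tw)^2\ge(d/t_0)^2\psi(t)>0$. As $\Phi$ has degree $2d$ in $G_1$, (F3) gives $E_t\|w\|^2\le2d\,\psi(t)$. With $\rho:=\gamma^3/16$, these two bounds imply
$$E_t(r^Tw)^2\ge2\rho^2E_t\|w\|^2 .$$

Let $A$ be the event in the statement. Applying (F3) to each coordinate of $w$ and using Minkowski's inequality, we get
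$$\rho^2E_t\|w\|^2\le E_t\big[(r^Tw)^2-\rho^2\|w\|^2\big]\le E_t[\|w\|^21_A]\le3^{2dq}E_t\|w\|^2\,P_t(A)^{1/2}.$$
So $P_t(A)\ge\rho^49^{-2dq}$. Finally, the density $dP_t/dP_0$ has second moment at most $e^{qt_0^2}$ under $P_0$. Thus
$$P_0(A)\ge P_t(A)^2e^{-qt_0^2}\ge\rho^8\,9^{-4dq}e^{-64dq/\gamma^6}\ge m^{-cj/\gamma^6}.\qquad\square$$

Conversely, a well spread random direction has small cumulants.

**Lemma 3.4** *Let $T$ be flat of order $j\ge3$, and let $r\sim N(0,\Gamma)$ with $\operatorname{tr}\Gamma\le1$ and $\|\Gamma\|_F\le\lambda\le1$. Then $E\,T[r]^2\le(2j)^j\lambda^{j-1}$.*

*Proof:* Wick's formula gives at most $(2j)^j$ terms. Each has $a$ pairs joining the two copies of $T$ and $b=(j-a)/2$ pairs inside each copy. It equals $\langle U,\Gamma^{\otimes a}U\rangle$, where $U:=T(\Gamma^{\otimes b},\cdot)$.

If $b\ge1$, flatness gives $\|U\|_F\le\lambda^b$. (When $a=0$ we have $b\ge2$, and we split the copies of $\Gamma$ into two groups.) The term is then at most $\lambda^j$. If $b=0$, diagonalize $\Gamma$ in the first index and use $\|T(e,\cdot)\|_F\le1$ for unit $e$. The term is then at most $\lambda^{j-1}\operatorname{tr}\Gamma$. □

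## 4 Generation of Weights with Relative Accuracy in the Tails

Let $V=\{v:\phi_i(v)\le0,\ i=1,\dots,\ell\}$ be a subset of the unit ball, where each $\phi_i$ is a convex quadratic with quadratic part $v^TQ_iv$. We need a way to round a semidefinite relaxation without leaving $V$.

**Lemma 4.1** *Let $0<\nu<1$. Suppose that $\Gamma\succeq0$, $\operatorname{tr}\Gamma\le1$, $\|\Gamma\|\le\nu^3/(22\ell^2)$, and $\phi_i(y)+\langle Q_i,\Gamma\rangle\le0$ for all $i$. Then one can compute $\Gamma'$ with $0\preceq\Gamma'\preceq\Gamma$ and $\operatorname{tr}(\Gamma-\Gamma')\le2\nu$, such that $r\sim N(0,\Gamma')$ satisfies $P(y+r\in V)\ge0.9$.*

*Proof:* Put $h:=\lceil20\ell/\nu^2\rceil$, $R_i:=\Gamma^{1/2}Q_i\Gamma^{1/2}$ and $t_i:=\operatorname{tr}R_i$. Consider the vectors $\Gamma^{1/2}\nabla\phi_i(y)$ together with the $\min(h,m)$ leading eigenvectors of each $R_i$. Let $P$ project onto their orthogonal complement, and set $\Gamma':=(1-\nu)\Gamma^{1/2}P\Gamma^{1/2}$. Then
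$$\operatorname{tr}(\Gamma-\Gamma')\le\nu+\ell(h+1)\|\Gamma\|\le2\nu .$$

Almost surely $\phi_i(y+r)=\phi_i(y)+r^TQ_ir$. Since $\|PR_iP\|\le t_i/h$, the last term has mean at most $(1-\nu)t_i$ and variance at most $2t_i^2/h$. By Chebyshev's inequality it exceeds $t_i$ with probability at most $1/(10\ell)$. □

Now let $W^1,W^2$ be log-concave with $E[W^i(W^i)^T]\preceq I$, and let $\delta,\alpha\in(0,1/2]$. For large universal constants $c_1\ge1$ and $c_2\ge200$, put
$$p:=c_1\log\frac1{\delta\alpha},\qquad\tau:=\frac1{\lceil c_2p/\delta\rceil},\qquad\nu:=\tau^4,\qquad\lambda:=\frac{\tau^{54}}{\ell^2},\qquad\widetilde W^i:=\frac{W^i}{2\sqrt K(p+5)} .$$
Take $\gamma$ and $k\le100\tau^{-10}$ from Lemma 3.2. Let $N:=\lceil(mk/\gamma)^{ck^2}e^{cp}\rceil$ with $c$ large. Given $u\in\mathbb R^m$, the *slabs* are the $8/\tau$ events
$$\{h\tau\le u^T\widetilde W^i<(h+1)\tau\},\qquad i=1,2,\quad h\in\mathbb Z,\quad-2/\tau\le h<2/\tau .$$
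The conditional law of $\widetilde W^i$ on a slab has cumulant tensors $T_j$, mean $\mu$ and covariance $\Sigma$. We call $\Sigma$ and $\mu\mu^T$ the two *forms* of the slab.

---

**Algorithm 1** Generation of a Weight

All random choices are uniform. The algorithm fails if a step cannot be executed.

0. Let $u=0$.

1. Fail if $u$ has been updated more than $\lambda^{-2}$ times. Draw $N$ fresh samples of each $\widetilde W^i$, and retain the slabs of frequency at least $e^{-p}/2$. On each, compute the empirical tensors $\widehat T_3,\dots,\widehat T_k$ and the empirical forms $\widehat F$. Choose between Steps 2 and 3 at random.

2. Choose a retained slab, an order $j\in\{3,\dots,k\}$ and a sign. Draw $w$ as in (3.1) for the tensor $\widehat T_j/2$. Replace $u$ by $u\pm\lambda w/\|w\|$ and go to Step 1.

3. For each form $F$ of a retained slab, choose $y_F\in\{0,\nu,2\nu,\dots,1\}$. Solve
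$$\begin{aligned}\min_{x,\Omega}\ \ &\|\Omega\|_F\\ \text{s.t. }\ &\Omega\succeq xx^T,\quad\operatorname{tr}\Omega\le1,\quad|\langle\widehat F,\Omega\rangle-y_F|\le2\nu\ \text{ for all }F,\\&\phi_i(u)+\nabla\phi_i(u)^Tx+\langle Q_i,\Omega\rangle\le0,\quad i=1,\dots,\ell.\end{aligned}\tag{SDP}$$

4. If $\|\Omega\|_F\ge\lambda$, choose a sign and a vector $w$ from an orthonormal eigenbasis of $\Omega$. Replace $u$ by $u\pm\lambda w$ and go to Step 1.

5. Otherwise, draw $r$ as in Lemma 4.1 with $y=u+x$ and $\Gamma=\Omega-xx^T$. Return $v=u+x+r$ if $v\in V$, and fail if not.

---

**Theorem 4.1** *For $W^1,W^2$ and $V$ as above, let $D:=(\ell\log(1/\alpha)/\delta)^c$ with $c$ a sufficiently large universal constant. Algorithm 1 has cost at most $m^D$. For every fixed $v^*\in V$, with probability at least $m^{-D}$ it returns $v\in V$ such that $v^TW^i$ and $(v^*)^TW^i$ are $(\delta,\alpha)$-close for $i=1,2$.*

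*Proof:* The cost bound follows from the choice of parameters. Write $r^*:=v^*-u$, so that initially $\|r^*\|\le1$. Call an update *good* if its unit direction has inner product at least $\lambda$ with $r^*$. A good update lowers $\|r^*\|^2$ by at least $\lambda^2$, so a run of good updates has length at most $\lambda^{-2}$.

It therefore suffices to prove the following. Whenever $\|r^*\|\le1$, the next pass makes a good update or returns a suitable $v$ with probability at least $m^{-\mathrm{poly}(\ell/\tau)}$.

*Estimation.* With probability at least $3/4$, all slab frequencies are within $e^{-p}/4$ of the true probabilities. Discarded slabs then have probability at most $e^{-p}$, and retained slabs have probability at least $e^{-p}/4$. By (2.1), the conditional second moment matrix on a retained slab is at most $I/(4K)$. Its forms therefore have norm at most $1/4$, and its tensors are flat by (F2) and Lemma 3.1.

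Given the counts, the samples in a slab are independent draws from its conditional law. By (F2), the coordinates of this law have absolute moments up to order $2k$ bounded by $e\,(2k)!$. Each entry of $T_j$ is a sum of at most $k^k$ products of at most $k$ moments, with coefficients at most one in modulus. Chebyshev's inequality and the choice of $N$ thus give, with overall probability at least $1/2$,
$$\|\widehat T_j-T_j\|_F\le\gamma^k/2,\qquad\|\widehat F-F\|\le\nu$$
on all retained slabs. We condition on these events.

*Case 1: $|T_j[r^*]|>\gamma^j$ on some retained slab, for some $3\le j\le k$.* Step 2 selects this slab and order with probability at least $\tau/(16k)$. The tensor $\widehat T_j/2$ is flat, and its value at $r^*$ has modulus at least $(\gamma/2)^j$. Since $(\gamma/2)^3/16\ge\lambda$, Lemma 3.3 gives a good update with the required probability.

*Case 2: $|T_j[r^*]|\le\gamma^j$ on all retained slabs, for all $3\le j\le k$.* With probability at least $\frac12(1+1/\nu)^{-16/\tau}$, Step 3 is taken and every $y_F$ is within $\nu$ of $(r^*)^TFr^*$. Then $(r^*,r^*(r^*)^T)$ is feasible for (SDP), and the optimal $\Omega$ satisfies
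$$|\langle F,\Omega\rangle-(r^*)^TFr^*|\le4\nu\quad\text{for all }F. \tag{4.1}$$
Since $\Omega$ has minimum norm in a convex set containing $r^*(r^*)^T$, we also have $(r^*)^T\Omega r^*\ge\|\Omega\|_F^2$.

Suppose $\|\Omega\|_F\ge\lambda$. As $\operatorname{tr}\Omega\le1$, some vector $w$ of the eigenbasis has $|w^Tr^*|\ge\lambda$. Step 4 then makes a good update with probability at least $1/(2m)$.

Suppose instead that $\|\Omega\|_F<\lambda$. Then $\|x\|^2\le\lambda$, Lemma 4.1 applies, and $\|\Gamma'\|_F\le\lambda$. For each form, $r^TFr$ has mean within $3\nu$ of $\langle F,\Omega\rangle$ and variance at most $2\lambda^2$. By Lemma 3.4,
$$P(|T_j[r]|>\gamma^j)\le(2k\lambda^{2/3}\gamma^{-2})^j\le(200\tau^{14})^3 .$$
A union bound shows that, with probability at least $1/2$, we have $v\in V$ and, on all retained slabs,
$$|T_j[r]|\le\gamma^j\quad(3\le j\le k),\qquad|r^TFr-(r^*)^TFr^*|\le8\nu. \tag{4.2}$$

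*Comparison of the laws.* Assume (4.2) and fix a retained slab. Since $\langle\mu\mu^T,\Omega\rangle\le\lambda$, (4.1) and (4.2) show that $r^T\widetilde W^i$ and $(r^*)^T\widetilde W^i$ both have conditional mean $O(\tau^2)$. Their conditional variances are at most one, and their standard deviations differ by $O(\tau^2)$.

By Lemma 3.2, each of these variables is $(O(\tau),O(e^{-1/\tau}))$-close to its normal counterpart. The two normal variables are close in the same sense, as we see by building both from one standard normal variable. On the slab, $u^T\widetilde W^i$ is within $\tau$ of a constant. Hence $(u+r)^T\widetilde W^i$ and $(v^*)^T\widetilde W^i$ are conditionally $(O(\tau),O(e^{-1/\tau}))$-close.

The discarded slabs have total probability $O(e^{-p}/\tau)$. Since $\|u\|\le2$, (F2) bounds the probability outside all slabs by $e^{-p}$. It also gives $P(|x^T\widetilde W^i|>\tau)\le e^{-1/\tau}\le e^{-p}$. Mixing over the slabs and undoing the scaling, we find that $v^TW^i$ and $(v^*)^TW^i$ are $(O(p\tau),O(e^{-p}/\tau))$-close. Choose $c_2$ so that the first parameter is at most $\delta$, and then $c_1$ so that the second is at most $\alpha$. □

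## 5 A Cut-Generation Algorithm

Define
$$g(z,a,v):=a\,\big[L_a(v^TY)-L_a(v^TH(z,X))\big],\qquad\iota:=\frac{\alpha\epsilon}{8B^2},$$
where $0<\alpha\le1/2$ and $0<\epsilon\le1$. Let $g_N$ be the same function for the empirical distributions of $N$ samples. The functional $L_a$ is concave and nondecreasing, so $g$ and $g_N$ are convex in $z$ by (A1). The next proposition replaces the global optimization in the cut problem by a list of candidates.

**Proposition 5.1** *Suppose (A1)–(A4) hold. Given $z\in Z$ and $\beta\in(0,1)$, one can generate a finite list $\mathcal V\subset\mathcal C$ at cost $m^{\mathrm{poly}(\ell\log(1/\alpha)/\epsilon)}\,\mathrm{poly}(n,B,1/\beta)$ with the following property. If $z$ is not $(\alpha,\epsilon)$-dominant, then with probability at least $1-\beta$ some $v\in\mathcal V$ and $a\in[\alpha,1]$ satisfy $g(z,a,v)\ge4\iota$.*

*Proof:* Write $H=H(z,X)$ and $\Sigma:=\mathrm{Cov}(H)+\mathrm{Cov}(Y)$. Use (F2) and Chebyshev's inequality in coordinates where $\Sigma=I$. With probability at least $1-\beta/2$, a sample of size $\mathrm{poly}(m)/\beta$ gives an estimate $\widehat\Sigma$ with $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$, and sample means $\hat\mu_H,\hat\mu_Y$ whose errors in every direction $v$ are at most $s(z,v)$. The vectors
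$$W^1:=\tfrac12\widehat\Sigma^{-1/2}(H-\hat\mu_H),\qquad W^2:=\tfrac12\widehat\Sigma^{-1/2}(Y-\hat\mu_Y)$$
then satisfy the hypotheses of Theorem 4.1.

For $t>0$ and $b\in\mathbb R$, write $v(y):=t\widehat\Sigma^{-1/2}y$ and define
$$V_{t,b}:=\{y:\ \|y\|\le1,\ \ v(y)\in\mathcal C,\ \ v(y)^T(\hat\mu_H-\hat\mu_Y)\le bt\}.$$
This set is given by $\ell+2$ convex quadratic inequalities. We have the identity
$$\frac{g(z,a,v(y))}a=-v(y)^T(\hat\mu_H-\hat\mu_Y)+2t\,[L_a(y^TW^2)-L_a(y^TW^1)]. \tag{5.1}$$

Choose $\delta=(c\epsilon/\log(1/\alpha))^2$, with $c$ so small that $6\delta\,\omega(\delta\alpha)\le\epsilon/48$. Let $t$ range over the powers of two in $[B^{-2}/2,5B^2]$, and $b$ over the multiples of $\epsilon/12$ in $[-11B^4,11B^4]$. For each pair, run Algorithm 1 on $V_{t,b}$ with parameters $(\delta,\delta\alpha)$, independently $\lceil m^D\log(2/\beta)\rceil$ times, where $D$ is the exponent in Theorem 4.1. Put $v(y)$ in $\mathcal V$ for each output $y$.

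Suppose $g(z,a,v^*)/a>\epsilon s(z,v^*)$ for some $v^*\in\mathcal C$ and $a\in[\alpha,1]$. By (A4), one of the pairs $(t,b)$ satisfies
$$t/2<\|\widehat\Sigma^{1/2}v^*\|\le t,\qquad(b-\epsilon/12)t\le(v^*)^T(\hat\mu_H-\hat\mu_Y)\le bt .$$
For this pair, $t\le3s(z,v^*)$ and $v^*=v(y^*)$ with $y^*\in V_{t,b}$. By Theorem 4.1 and Proposition 2.1, with probability at least $1-\beta/2$ some output $y$ reproduces both tail means of $y^*$ in (5.1) within $\epsilon/48$. Then
$$\frac{g(z,a,v(y))}a\ge\epsilon s(z,v^*)-\frac{\epsilon t}6\ge\frac{\epsilon s(z,v^*)}2\ge\frac{\epsilon}{2B^2}.\qquad\square$$

---

**Algorithm 2** Cut Generation for a Target Value $\theta$

0. Choose $z\in Z_\theta:=\{z\in Z:f(z)\le\theta\}$. Reject $\theta$ if this set is empty.

1. Generate $\mathcal V$ at $z$ as in Proposition 5.1. Then draw a fresh sample and form $g_N$.

2. If $g_N(z,a,v)<3\iota$ for all $v\in\mathcal V$ and $a\in[\alpha,1]$, return $z$. It suffices to check $a=\alpha$ and the multiples of $1/N$ above it.

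3. Otherwise take a pair $(a,v)$ that fails this test. Replace $z$ by its projection onto $\{z'\in Z_\theta:g_N(z',a,v)\le\iota\}$. Reject $\theta$ if this set is empty or more than $B^6/\iota^2$ projections have been made. Otherwise go to Step 1.

---

The full method first runs Algorithm 2 with $\theta=B$, and reports infeasibility if this target is rejected. Otherwise it bisects $[-B,B]$ down to length $\zeta$ and outputs the point returned for the smallest accepted target.

**Theorem 5.1** *Suppose (A1)–(A4) hold. Let $\alpha\in(0,1/2]$ and $\epsilon,\zeta,\beta\in(0,1)$. With suitable sample sizes, the method has cost at most*
$$m^{(2\ell\log(1/\alpha)/\epsilon)^c}\cdot\mathrm{poly}\big(n,B,1/\beta,\log(1/\zeta)\big),$$
*and with probability at least $1-\beta$ both of the following hold.*

*(1) Any point $\hat z$ that it outputs is $(\alpha,\epsilon)$-dominant.*

*(2) If* (SD$_\alpha$) *is feasible, it outputs a point $\hat z$, and $f(\hat z)\le\theta_\alpha+\zeta$.*

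*Proof:* If (SD$_\alpha$) is feasible, let $z^*$ be an optimal solution; one exists by compactness.

For fixed $z$ and $v$, the error $\sup_a|g_N-g|$ is at most the sum of the $L^1$ distances between the two empirical distribution functions and the true ones. Each distance has expectation at most $N^{-1/2}\int\sqrt{F(1-F)}$, where $F$ is the true distribution function. By (F2) and (A4), this is $O(B^2/\sqrt N)$.

The method makes at most $I=O(B^6\iota^{-2}\log(2B/\zeta))$ iterations in all. Use Proposition 5.1 with failure probability $\beta/(2I)$, and take $N$ polynomial in $I,|\mathcal V|,B,1/\iota,1/\beta$. Markov's and Chebyshev's inequalities show that, with probability at least $1-\beta$, every iteration has the following properties:

- the conclusion of Proposition 5.1 holds;
- $|g_N-g|\le\iota$ for all $a$ and all $v\in\mathcal V$, at the current point and at $z^*$ (if it exists);
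- the sample average of $\Pi(X)$ is at most $2B$.

A point that is not $(\alpha,\epsilon)$-dominant then has $g_N\ge3\iota$ for some pair, and is not returned. This proves (1).

Let $\theta\ge\theta_\alpha$. Then $z^*$ belongs to $Z_\theta$ and to every set in Step 3. The function $g_N(\cdot,a,v)$ is $2B^2$-Lipschitz, so each projection moves $z$ by at least $\iota/B^2$. It therefore lowers $\|z-z^*\|^2$ by at least $\iota^2/B^4$. This can happen at most $B^6/\iota^2$ times, so $\theta$ is not rejected. Every rejected target is thus below $\theta_\alpha$, which proves (2).

The cost bound follows because powers of $1/\alpha$ and $1/\epsilon$ are absorbed by the power of $m$. □

In terms of expected shortfall, the output satisfies an inequality at every threshold, with an additive error that is nearly linear in $\alpha$.

**Corollary 5.1** *Under (A2), an $(\alpha,\epsilon)$-dominant point $z$ satisfies, for all $v\in\mathcal C$ and $\eta\in\mathbb R$,*
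$$E\big[(\eta-\epsilon s(z,v)-v^TH(z,X))_+\big]\le E[(\eta-v^TY)_+]+\alpha\,\omega(\alpha)\,s(z,v).$$

*Proof:* Write $H=H(z,X)$ and $s=s(z,v)$. For $a<\alpha$, (2.1) gives
$$L_a(v^TH)\ge E[v^TH]-\omega(a)s\ge L_a(v^TY)-\epsilon s-\omega(a)s .$$
The second step uses Definition 1.1 at level one. Combine this with Definition 1.1 for $a\ge\alpha$, and apply (1.1). □

## 6 Lower Bounds on Complexity

When $Z$ is a single point, Theorem 5.1 solves the following *verification problem*: distinguish an outcome $H$ that dominates $Y$ exactly on $\mathcal C$ from one that is not $(\alpha,\epsilon)$-dominant. All instances below satisfy (A4) with $B$ polynomial in $m$.

We use one embedding twice. Given centered random vectors $U,U'$ in $\mathbb R^{m-1}$, let $\mathcal C\subset\mathbb R^m_+$ be the unit ball around $(1,\dots,1)$. Define $(Jv)_i:=m(v_i-v_m)$, and put
$$H:=J^TU,\qquad Y:=J^TU'+G/m, \tag{6.1}$$
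where $G$ is an independent standard normal vector. If $x^TU\succeq_{(2)}x^TU'$ for all $x$, then $H$ dominates $Y$ on $\mathcal C$. In the other direction, every $x$ with $\|x\|\le m$ equals $Jv$ for some $v\in\mathcal C$. The term $G/m$ changes standard deviations, and tail means at a fixed level, by $o(1)$ as $m\to\infty$.

### 6.1 Box Weights and General Distributions

**Theorem 6.1** *There is $\epsilon_0>0$ such that verification with $\alpha=1/2$ and $\epsilon=\epsilon_0$ is NP-hard in each of the following cases.*

*(1) $\mathcal C$ is a box, and $H$ and $Y$ are normal.*

*(2) $\mathcal C$ is a ball, and $H,Y$ are given by (6.1) with finitely supported $U,U'$.*

*Proof:* There is a rational $\rho>0$ for which the following problem is NP-hard (Håstad, 2001). Given a graph and $b\in[1/2,1-\rho]$, decide whether the largest fraction of edges in a cut is at most $b$ or at least $b+\rho$. We write $\operatorname{avg}$ for the average over edges $ij$. For symmetric $S$, note that $L_{1/2}(S)=-E|S|$.

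(1) Let $\mathcal C=\{v:v_0=1,\ 0\le v_i\le1\text{ for each vertex }i\}$. Take centered normal vectors with
$$\mathrm{Var}(v^TH)=\operatorname{avg}(v_i-v_j)^2,\qquad\mathrm{Var}(v^TY)=bv_0^2+\rho\|v\|^2/(2m).$$
By convexity, the maximum of the first variance on $\mathcal C$ is the largest cut fraction. If this is at most $b$, dominance holds. If it is at least $b+\rho$, then at some $v$ the first variance exceeds the second by at least $\rho/2$. Both are at most one, so the tail means at level $1/2$ violate dominance by a fixed multiple of $s$.

(2) Let $w_i$ be the degree of vertex $i$ divided by the sum of all degrees, and let $M:=2/(1-b)$. We specify $U$ and $U'$ through their inner products with $x=(x_0,(x_i))$. All signs are fair.

- With probability $1/2$, $x^TU=\pm(x_i-x_j)$ for a uniformly random edge. With probability $(1-b)/2$, $x^TU=\pm2x_0$. Otherwise $U=0$.
- For each $i$, $x^TU'$ equals $\pm M(x_i+x_0)$ with probability $w_i/(2M)$, and $\pm M(x_i-x_0)$ with the same probability. Otherwise $U'=0$.

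For $t\ge0$, let $A(t):=2E(|x^TU|-t)_+$ and $A'(t):=2E(|x^TU'|-t)_+$. Then
$$\begin{aligned}A(t)&=\operatorname{avg}(|x_i-x_j|-t)_++(1-b)(2|x_0|-t)_+,\\A'(t)&=\sum_iw_i\big[(|x_i+x_0|-t/M)_++(|x_i-x_0|-t/M)_+\big].\end{aligned}$$

Suppose all cut fractions are at most $b$. Clipping each $x_i$ to $[-|x_0|,|x_0|]$ shows that
$$\operatorname{avg}|x_i-x_j|\le2b|x_0|+2\sum_iw_i(|x_i|-|x_0|)_+ ,$$
which says $A(0)\le A'(0)$. For $t\le2|x_0|$ it follows that
$$A(t)\le A(0)-(1-b)t\le A'(0)-2t/M\le A'(t).$$
For $t>2|x_0|$, convexity and $M\ge2$ give $A(t)\le2\sum_iw_i(|x_i|-t/2)_+\le A'(t)$. Since both variables are symmetric, $x^TU\succeq_{(2)}x^TU'$ for all $x$.

If some cut fraction is at least $b+\rho$, let $x_0=1$ and let $x_i=\pm1$ describe that cut. Then $E|x^TU|-E|x^TU'|\ge\rho$, while the variances are at most $4$ and $2M\le4/\rho$. Apply (6.1). □

### 6.2 Dependence on the Tail Level

A *statistical query* with tolerance $t$ asks for the expectation of a function with values in $[-1,1]$, and receives an answer with error at most $t$. It models an average over about $t^{-2}$ samples. The next proof uses the hidden direction method of Diakonikolas, Kane and Stewart (2017).

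**Theorem 6.2** *Fix $\alpha$ such that $k:=\lfloor\log(1/\alpha)/121\rfloor\ge2$, and let $m$ be sufficiently large. Consider verification with $\epsilon=1/2$, log-concave data and a ball $\mathcal C$. Any algorithm that succeeds with probability $2/3$ using statistical queries of tolerance $m^{-k/8}$ makes $e^{\Omega(\sqrt m)}$ queries.*

*Proof:* Let $G$ be standard normal on $\mathbb R$ and put $R:=10\sqrt k$, so that $P(|G|>R)\le e^{-50k}$. By (F3), every polynomial $Q$ of degree at most $k$ satisfies $E[Q(G)^21_{|G|\le R}]\ge\frac12EQ(G)^2$. Hence there is a polynomial $\varphi$ of degree at most $k$, with $L^2$ norm at most $2e^{-25k}$, such that
$$E[\varphi(G)Q(G)1_{|G|\le R}]=E[Q(G)1_{|G|>R}]\quad\text{for all such }Q.$$

Let $h_j$ be the orthonormal Hermite polynomials. Cauchy's estimate for their generating function, on the circle of radius $\sqrt k$, gives $|h_j|\le e^{10.5k}$ on $[-R,R]$ for $j\le k$. Together with (F3), this shows that $\varphi,\varphi',\varphi''$ have modulus below $1/10$ on that interval. The law $\mu$ with density $(1+\varphi)1_{[-R,R]}$ relative to the normal law is therefore log-concave, and it shares the first $k$ normal moments.

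In (6.1), let $U$ be standard normal and independent of $U'$. Let $U'$ either be standard normal, or have law $\mu$ along an unknown unit vector $x$ and be independent standard normal on $x^\perp$. In the first case dominance holds. In the second, $L_\alpha(x^TU')\ge-R$. Also $L_\alpha(x^TU)\le-R-1$, because $P(G\le-R-1)\ge e^{-121k}\ge\alpha$. Both variances equal one, so for large $m$ the outcome is not $(\alpha,1/2)$-dominant.

The density of the second law of $U'$ relative to the first is $1+D_x$, where $D_x(y)=\sum_{j>k}a_jh_j(x^Ty)$ and $\sum a_j^2\le1$. Random choice gives $e^{\Omega(\sqrt m)}$ unit vectors with pairwise inner products at most $m^{-1/4}$ in modulus. For two of them,
$$|\langle D_x,D_{x'}\rangle|\le m^{-(k+1)/4}\le t^2/2,\qquad t:=m^{-k/8}.$$

Suppose a query separates $h$ of these laws from the normal one by more than $t$. Pairing it with the corresponding signed sum of the $D_x$ gives $h^2t^2\le h+h^2t^2/2$, so $h\le2/t^2$. Now answer all queries according to the normal law. Unless $e^{\Omega(\sqrt m)}$ queries are made, these answers are also valid for all but a $o(1)$ fraction of the hidden directions. □

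## 7 Conclusions

For log-concave data and ellipsoidal weights, multivariate dominance can be enforced down to tail probability $\alpha$, within $\epsilon$ standard deviations, at a cost that depends on the number of criteria as $m^{\mathrm{poly}(\log(1/\alpha)/\epsilon)}$. Dropping either hypothesis leads to NP-hardness. In the statistical query model, the dependence of the exponent on $\alpha$ cannot be removed.

The exponent in Theorem 5.1 is very large, so the theorem describes the complexity of the problem and is not a practical method. It also leaves a gap between a power of $\log(1/\alpha)$ and the linear lower bound of Theorem 6.2. The only recent result used is (F1). With the earlier bound $K=O(\log m)$ of Klartag (2023), one divides $\tau$ by $\sqrt K$ and adds $O(\log K)$ to $p$, and the exponent is multiplied by a power of $\log m$.

## A The Proof of Lemma 3.2

We may assume $ES=0$. Let $\sigma^2:=\mathrm{Var}\,S$ and $R:=3\tau^{-5}$, so that $4eR^2\le k\le100\tau^{-10}$. For complex $\xi$, put
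$$\kappa(\xi):=\sum_{j=3}^k\frac{\kappa_j\xi^j}{j!},\qquad\Psi(\xi):=e^{\sigma^2\xi^2/2+\kappa(\xi)}=\sum_{j\ge0}b_j\xi^j .$$
On the disc $|\xi|\le\sqrt k$ we have $|\kappa(\xi)|\le2(20\tau)^3\le\tau$. Cauchy's estimate therefore gives $|b_j|\le2e^{k/2}k^{-j/2}$.

For $j\le k$ we have $b_j=ES^j/j!$. Since $k$ is even, Taylor's formula gives, for real $|t|\le R$,
$$|Ee^{itS}-\Psi(it)|\le b_kR^k+\sum_{j\ge k}|b_j|R^j\le6\cdot2^{-k}.$$

Let $G$ be an independent standard normal variable, and put $s^2:=\sigma^2+\tau^4$. By Fourier inversion, the density of $S+\tau^2G$ is
$$\rho(x)=\frac1{2\pi i}\int_{-iR}^{iR}e^{s^2\xi^2/2-\xi x+\kappa(\xi)}\,d\xi+O(e^{-\tau^{-6}}).$$
The frequencies beyond $R$ are included in the error term because $\tau^4R^2/2=4.5\,\tau^{-6}$.

Fix $|x|\le3/\tau$, and move the contour to $\operatorname{Re}\xi=x/s^2$. Since $|x|/s^2\le R$, the resulting rectangle lies in the disc $|\xi|\le\sqrt k$. On its horizontal sides, the integrand has modulus at most $2e^{-\tau^4R^2/2}$. At $\xi=x/s^2+it$, the integrand equals
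$$e^{-x^2/(2s^2)}\,e^{-s^2t^2/2}\,e^{\kappa(\xi)},\qquad\text{with }\ |e^{\kappa(\xi)}-1|\le2\tau .$$
If $\rho_0$ denotes the $N(0,s^2)$ density, it follows that
$$|\rho(x)-\rho_0(x)|\le2\tau\rho_0(x)+O(e^{-\tau^{-6}}),\qquad|x|\le3/\tau .$$

By (F2), both laws have mass $O(e^{-1/\tau})$ outside this interval. They are therefore $(3\tau,O(e^{-1/\tau}))$-close. Finally, $P(|\tau^2G|>\tau)\le e^{-1/\tau}$, so the added noise can be removed from both variables. □
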